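# 'Ideal learning' by least squares: A short proof of the prediction theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chater and Vitányi (2007) base their account of learning language from positive evidence on Solomonoff's Prediction Theorem. This states that a universal learner's total expected squared error on a source $\mu$ is at most $(\ln 2/2)K(\mu)$. The standard proof uses Kullback–Leibler divergence, its chain rule and Pinsker's inequality, and it needs a further argument if the source can fall silent. We give a proof that uses none of these. The residuals of a Bayesian forecaster are orthogonal, so expanding one square bounds all its errors at once. Integrating over the weight given to the true source then yields the theorem, with its exact constant, for every monotone computable source. The same calculation gives the overgeneralization and soft undergeneralization theorems.

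*Keywords:* Learnability; Positive evidence; Solomonoff induction; Kolmogorov complexity; Least squares

## 1. Introduction

A learner who only listens is never told which sentences are forbidden. How much of a language can such a learner acquire? Gold's (1967) results on identification in the limit are often read as saying: very little. Chater and Vitányi (2007) argued that the answer changes once success is measured probabilistically. Their ideal learner, which favors short descriptions of its input, comes to predict the language and to judge grammaticality with vanishing expected error. The central result is the *Prediction Theorem* of Solomonoff (1978).

Why is this theorem true? The simplest proof known to us is the one suggested by Gács and presented by Li and Vitányi (1997). It bounds the Kullback–Leibler divergence between source and learner, divides that divergence among the symbols by the chain rule, and converts each share into squared error by Pinsker's inequality. Chater and Vitányi follow this route. Hutter (2003, 2007) and Milovanov (2020) give compact versions for sources that never stop, and it remains the route taken in recent work (e.g., Goldberg, Nanashima, & Oliveira, 2026; Kusum, 2026).

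We shall treat the problem instead as one of linear regression. The variable to be explained is whether the universal machine is running the true program, and the regressors are the residuals of successive predictions. These are orthogonal, so the amounts of variance that they explain add up, and the sum cannot exceed the variance available. One integration turns this observation into the theorem.

The next section, *The ideal learner and its input*, fixes the set-up. *The prediction theorem by least squares* contains the whole proof. In *Grammaticality judgments by least squares*, we derive Chater and Vitányi's two bounds on grammaticality errors. Finally, in *The standard proof reconsidered*, we say what has been saved and which ideas have been borrowed.

## 2. The ideal learner and its input

We need to specify (1) the possible inputs; (2) the task on which the learner is assessed; and (3) the learning method. All three are as in Chater and Vitányi (2007).

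### 2.1. The class of linguistic sources

A *monotone machine* reads an infinite binary input and writes a binary output that it can extend but never revise. When the input consists of fair coin flips, let $\mu(x)$ be the probability that the output begins with the finite string $x$. Any $\mu$ obtained in this way is a *monotone computable distribution*. The machine may stop writing, so $\mu(x0)+\mu(x1)$ may be smaller than $\mu(x)$.

### 2.2. The prediction task

Having seen $x$, the learner must estimate $\mu(0|x)=\mu(x0)/\mu(x)$. Strings that the source never produces play no part, and all sums over $x$ below are restricted to $\mu(x)>0$. We write $l(x)$ for the length of $x$.

### 2.3. The learning method: one machine for source and learner

Fix a universal monotone machine $U$, and let $P$ be the coin-flipping measure on its inputs. Let $[x]$ be the set of inputs on which the output of $U$ begins with $x$. Thus $[x0]$ and $[x1]$ are disjoint subsets of $[x]$, though they need not fill it. The learner uses the *universal distribution* $\lambda(x)=P[x]$ and predicts $\lambda(0|x)=\lambda(x0)/\lambda(x)$.

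The complexity $K(\mu)$ is the length of a shortest self-delimiting program that makes $U$ simulate, on the rest of its input, a machine generating $\mu$. Fix such a program, and let $G$ be the set of inputs that begin with it. Put

$$w=P(G)=2^{-K(\mu)},\qquad Q=P(\,\cdot\mid G).$$

Under $Q$ the bits following the program are still fair coin flips. Hence

$$\lambda(x)=P[x],\qquad \mu(x)=Q[x]. \tag{1}$$

In particular, $\lambda(x)>0$ whenever $\mu(x)>0$.

## 3. The prediction theorem by least squares

The error after $x$, and the expected error on the $j$th symbol, are

$$\mathrm{Error}(x)=\big(\lambda(0|x)-\mu(0|x)\big)^2,\qquad s_j=\sum_{l(x)=j-1}\mu(x)\,\mathrm{Error}(x).$$

**Prediction Theorem** (Solomonoff, 1978). *For every monotone computable distribution $\mu$,*

$$\sum_{j=1}^{\infty}s_j\le\frac{\ln 2}{2}\,K(\mu). \tag{2}$$

**Proof.** There are two steps. The first is a regression, carried out for a forecaster who gives the true program an extra weight $t$. The second integrates over $t$.

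*Step 1:* To prove, for every $t>0$,

$$\sum_x\frac{4\lambda(x)^2\mu(x)^2}{\big(\lambda(x)+t\mu(x)\big)^3}\,\mathrm{Error}(x)\le\frac1{w+t}-\frac1{1+t}. \tag{3}$$

Let $M=P+tQ$ and $m(x)=M[x]=\lambda(x)+t\mu(x)$. We use the inner product $\langle u,v\rangle=\int uv\,dM$. Define the residual at $x$ by

$$r_x=\mathbf 1_{[x0]}-\theta_x\mathbf 1_{[x]},\qquad \theta_x=\frac{m(x0)}{m(x)}.$$

Each $r_z$ vanishes outside $[z]$ and has integral zero. If $x\ne z$ and $l(x)\le l(z)$, then $r_x$ is constant on $[z]$, because $[z]$ lies inside $[x0]$, inside $[x1]$, or outside $[x]$. So the residuals are orthogonal to one another and to the constant function $1$. The squared norms are

$$\|1\|^2=1+t,\qquad \|r_x\|^2=m(x)\,\theta_x(1-\theta_x)\le\frac{m(x)}4. \tag{4}$$

The variable to be explained is $g=\mathbf 1_G/(w+t)$. Since $M=(w+t)Q$ on $G$, we have $g\,dM=dQ$. Therefore $\|g\|^2=1/(w+t)$, $\langle g,1\rangle=1$, and

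$$\langle g,r_x\rangle=\mu(x0)-\theta_x\mu(x)=\frac{\lambda(x)\mu(x0)-\lambda(x0)\mu(x)}{m(x)}=\frac{\lambda(x)\mu(x)}{m(x)}\big(\mu(0|x)-\lambda(0|x)\big). \tag{5}$$

Now take any finitely many orthogonal functions $u_i$, and positive numbers $c_i\ge\|u_i\|^2$. Expanding the square gives Bessel's inequality:

$$0\le\Big\|g-\sum_i\frac{\langle g,u_i\rangle}{c_i}\,u_i\Big\|^2\le\|g\|^2-\sum_i\frac{\langle g,u_i\rangle^2}{c_i}. \tag{6}$$

Apply this to $1$ and the residuals, with the bounds (4) and the inner products (5). We obtain (3) for every finite partial sum, and so for the whole sum.

*Step 2:* To deduce (2).

Integrate (3) over $t>0$. The terms are nonnegative, so we may integrate them one at a time. We have

$$\int_0^\infty\frac{4\lambda(x)^2\mu(x)^2}{\big(\lambda(x)+t\mu(x)\big)^3}\,dt=2\mu(x),\qquad \int_0^\infty\Big(\frac1{w+t}-\frac1{1+t}\Big)dt=\ln\frac1w. \tag{7}$$

Hence $2\sum_x\mu(x)\,\mathrm{Error}(x)\le K(\mu)\ln 2$, which is (2). $\square$

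The proof never asks that $[x0]$ and $[x1]$ fill $[x]$. Sources that fall silent have therefore already been covered.

## 4. Grammaticality judgments by least squares

How often does the learner propose a forbidden word, or badly underrate a permitted one? To ask these questions, we take the output to consist of words from a finite vocabulary, written in a binary prefix code. In this section $x$ is a sequence of $l(x)$ words, and $[x]$ is the set of inputs whose output begins with the code of $x$. Eq. (1) still holds, and for distinct words $k$ the sets $[xk]$ are disjoint subsets of $[x]$.

For each $x$, choose a set $S_x$ of words, and put

$$p_x=\sum_{k\in S_x}\mu(k|x),\qquad q_x=\sum_{k\in S_x}\lambda(k|x).$$

In Step 1, replace $[x0]$ by $B_x=\bigcup_{k\in S_x}[xk]$, so that $\theta_x=M(B_x)/m(x)$. The residuals remain orthogonal: if $z\ne x$ and $l(x)\le l(z)$, then $[z]$ lies inside a single $[xk]$ or outside $[x]$. In place of (4) and (5) we use

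$$\|r_x\|^2\le m(x)\theta_x=\lambda(x)q_x+t\mu(x)p_x,\qquad \langle g,r_x\rangle=\frac{\lambda(x)\mu(x)}{m(x)}(p_x-q_x).$$

Apply (6), omitting any $x$ with $p_x=q_x=0$, and integrate over $t$. Substituting $t=u\lambda(x)/\mu(x)$ in the term for $x$ gives

$$\sum_x\mu(x)\,I(p_x,q_x)\le K(\mu)\ln2,\qquad I(p,q)=\int_0^\infty\frac{(p-q)^2\,du}{(1+u)^2(q+up)}, \tag{8}$$

where $I(0,0)=0$. Each of the two theorems below comes from one choice of $S_x$.

### 4.1. Overgeneralization errors

Assume, as Chater and Vitányi do, that ungrammatical continuations have probability zero under $\mu$. Let $\Delta(x)$ be the sum of $\lambda(k|x)$ over the words $k$ that cannot grammatically follow $x$. Its expected value at the $j$th word is $\langle\Delta_j\rangle=\sum_{l(x)=j-1}\mu(x)\Delta(x)$.

**Overgeneralization theorem.**

$$\sum_{j=1}^\infty\langle\Delta_j\rangle\le K(\mu)\ln 2. \tag{9}$$

**Proof.** Let $S_x$ consist of the words that cannot follow $x$. Then $p_x=0$ and $q_x=\Delta(x)$. Since $I(0,q)=q$, (8) is exactly (9). $\square$

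This implies the bound $K(\mu)/\ln2$ stated by Chater and Vitányi. The better constant is already implicit in their Eq. (36).

### 4.2. Undergeneralization errors

Fix $f>1$. Say that the word $k$ is *underrated* after $x$ if $f\lambda(k|x)\le\mu(k|x)$. Let $\Lambda(x)$ be the sum of $\mu(k|x)$ over the underrated words, and let $\langle\Lambda_j\rangle=\sum_{l(x)=j-1}\mu(x)\Lambda(x)$.

**Soft undergeneralization theorem.** *For every $f>1$,*

$$\sum_{j=1}^\infty\langle\Lambda_j\rangle\le\frac{K(\mu)\ln2}{\ln f-1+1/f}. \tag{10}$$

**Proof.** Let $S_x$ consist of the underrated words. Then $p_x=\Lambda(x)$ and $q_x\le p_x/f$. For $q<p$ the integrand in (8) decreases as $q$ increases, so $I(p_x,q_x)\ge I(p_x,p_x/f)=p_x\,I(1,1/f)$. By partial fractions, the positive number $I(1,1/f)$ equals

$$\int_0^\infty\Big(\frac1{u+1/f}-\frac1{1+u}-\frac{1-1/f}{(1+u)^2}\Big)du=\ln f-1+\frac1f.$$

Now (10) follows from (8). $\square$

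For $f>e$, dropping the term $1/f$ gives Chater and Vitányi's bound $K(\mu)/\log_2(f/e)$.

## 5. The standard proof reconsidered

### 5.1. What is saved

Even in its most compact form, the standard proof introduces Kullback–Leibler divergence and needs three facts about it:

1. a bound at each finite horizon, derived from the domination $\lambda\ge w\mu$;
2. the chain rule;
3. Pinsker's inequality, with its sharp constant.

These suffice if the source never stops. They do not give the theorem as Chater and Vitányi state it, because domination alone no longer implies the bound. For example, a source that writes nothing is dominated, with $w=1$, by a predictor that is certain of $000\ldots$, and yet the first error is $1$. For general sources, one therefore adds a symbol for silence, extends domination to strings containing it, and shows that merging two symbols cannot increase divergence (compare Chater & Vitányi, 2007, Appendices B and C).

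The present proof needs no divergence, no horizon and no added symbol. Its only estimates are that a square is nonnegative and that $\theta(1-\theta)\le1/4$. The logarithm first appears as the value of the last integral.

This comparison is between complete proofs. A reader who takes the chain rule and Pinsker's inequality as given, and considers only sources that never stop, can also deduce (2) in a few lines. Hutter and Muchnik (2007) have a short argument for such sources that avoids Pinsker's inequality by using Hellinger distance. It controls an exponential moment of the errors, but loses a factor of two when converted into (2).

### 5.2. What is borrowed

Both ingredients are known. The residuals are Haar functions for the measure $M$, and their orthogonality is that of martingale differences. Using this to bound the movement of a posterior probability is classical in the theory of repeated games (Aumann & Maschler, 1995; see Sorin, 1999, for the connection with prediction).

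The integration has its source in a known formula that expresses Kullback–Leibler divergence as an integral of $\chi^2$-divergences along mixtures. Nishiyama and Sason (2020, Theorem 1 and Eq. (26)) state this formula, record its earlier appearances, and use it to prove Pinsker's inequality. The right-hand side of (3) is their integrand for the pair $Q,P$, although our proof needs only the elementary integrals (7).

What is new, to our knowledge, is the combination. We apply Bessel's inequality to all histories at once, under the reweighted measure on programs, and integrate only afterwards. In this order, neither the chain rule nor Pinsker's inequality has to be established.

### 5.3. Machines vs. mixtures

The theorem is also often stated for a probability measure $\mu$ and any semimeasure $\lambda\ge w\mu$ with $w>0$, such as a Bayesian mixture. Here a *semimeasure* is a nonnegative function with $\lambda(x)\ge\lambda(x0)+\lambda(x1)$ and value at most $1$ at the empty string. The same proof covers this version.

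Indeed, $\lambda-w\mu$ is then a semimeasure, and so defines a measure on the set of finite and infinite binary sequences. Take two copies of that set. Let $P$ be $w\mu$ on one copy, called $G$, and $\lambda-w\mu$ on the other. Let $[x]$ consist of the sequences in either copy that begin with $x$. Then (1) holds and $\|1\|^2\le1+t$, so Section 3 gives $\sum_j s_j\le\frac12\ln(1/w)$.

## 6. Conclusion

The true source is the universal machine conditioned on one event, of probability $2^{-K(\mu)}$. Each discrepancy between source and learner explains a separate part of the variance of that event's indicator, and only a limited amount of variance is there to be explained. Integrated over the weight of the event, this fact gives the Prediction Theorem and both bounds on grammaticality errors.
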